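# A Short Proof of Homogeneity Structure Recovery in Panel Data with Heavy-tailed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Ke and Li (2021) learn groups of equal coefficients in a panel regression by applying wild binary segmentation to sorted Huber estimates. Their main theorem asserts that the number and locations of the change-points are recovered with high probability. The theorem is false as printed. A small group between two large ones can defeat the algorithm for every permitted threshold and number of random intervals, even with Gaussian errors. We prove a corrected theorem, with additional hypotheses and a stronger conclusion: the partition is recovered exactly. The change-point argument rests on one observation, a consequence of the AM–GM inequality. At a maximizer of the cumulative sum statistic, the centered partial sums are touched from above by a parabola. We also bound the error of the initial estimator directly. Examples show that our separation and threshold requirements cannot be improved in general, apart from constants and a logarithmic factor.

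**Keywords:** change-points detection, exact recovery, Huber's loss, interactive effects, wild binary segmentation

## 1. Introduction

Grouping equal coefficients is a standard compromise between pooling all units of a panel and fitting each unit separately. Xiao, Ke and Li (2021), abbreviated XKL below, study this problem in the model

$$
y_{it}=\alpha_i+X_{it}^{\top}\beta_i+f_t^{\top}\lambda_i+\varepsilon_{it},\qquad X_{it}=B_if_t+u_{it},\qquad i\le N,\ t\le T, \tag{1}
$$

where $X_{it}\in\mathbb R^p$ and the factors $f_t\in\mathbb R^q$ are unobserved. The $M=Np$ coefficients $\beta_{ij}$ take $K+1\ge 2$ distinct values, which partition the pairs $(i,j)$ into groups.

The sorted coefficients have change-points $\eta_1<\dots<\eta_K$, and we put $\eta_0=0$ and $\eta_{K+1}=M$. Let $\underline\beta$ be the smallest gap between distinct values. Let $\underline\eta$ and $L$ be the smallest and largest group sizes.

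XKL sort robust estimates of the $\beta_{ij}$ and run wild binary segmentation (WBS) with threshold $\xi$ and $R$ random intervals. Their main result, Theorem 4, assumes Conditions 1–3 below together with

$$
c_5\sqrt{\log M}\le \xi\le 2\underline\beta\sqrt{\underline\eta},\qquad R\ge 9T^2\underline\eta^{-2}\log(Mp/\log\underline\eta). \tag{2}
$$

It concludes that, with probability at least $1-C/p$,

$$
\widehat K=K,\qquad \max_k|\widehat\eta_k-\eta_k|\le C\underline\beta^{-2}\log M. \tag{3}
$$

Their proof refers the change-point analysis to the proof of Theorem 3.2 in Fryzlewicz (2014). Wang, Yu and Rinaldo (2020) report errors in that proof. They repair it for independent sub-Gaussian observations and random intervals of length $O(\underline\eta)$. Neither restriction is met here, since sorted estimates are dependent and the intervals have arbitrary lengths.

### 1.1 Our Contributions

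The printed theorem cannot be proved, because Example 1 below contradicts it. We prove a corrected version, Theorem 3, in which (3) improves to $\widehat\eta_k=\eta_k$ for every $k$. The number of groups may diverge, the gaps may shrink, and the errors need only bounded variances. There are three kinds of correction.

1. The estimation error must be small relative to the sizes and imbalance of the groups. Examples 1 and 2 show that a restriction of this kind is necessary.
2. In (2), the constant $2$ becomes $1/2$, and $T$ becomes $M$. Example 2 shows that both printed choices fail.
3. We impose Condition 4 on the design and specify the Huber tuning. The design bound and sample size in Condition 4 correspond to requirements in XKL's Theorem 1 and its proof. We do not claim that they are necessary.

Existing proofs for WBS study the shape of the noiseless cumulative sum (CUSUM) statistic, following Venkatraman (1992). They then transfer this information to the noisy statistic and carry approximate change-points through the recursion. Two short lemmas replace all three steps. We use no result of XKL and no result from the change-point literature. The external tools, needed only for the initial estimator, are Weyl's, Bernstein's and the matrix Chernoff inequalities.

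### 1.2 Organization of the Paper

Section 2 treats the initial estimator. Section 3 gives the recovery theorems, and Section 4 gives the counterexamples. Proofs are in the appendices. Appendix B contains the whole change-point argument and can be read first.

### 1.3 Notations

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants in the conditions and the tuning. The Euclidean and operator norms are denoted by $\|\cdot\|$. For a sequence $(w_t)_{t\le T}$, let $\|w\|_T^2=T^{-1}\sum_t\|w_t\|^2$. The average of $x_{a+1},\dots,x_c$ is $\bar x(a,c]$. Huber's loss $\ell_\tau$ has $\ell_\tau(0)=0$ and derivative $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$.

## 2. Robust Panel Data Analysis

This section recalls the initial estimator of XKL and bounds its error.

### 2.1 Estimate Latent Factors and Coefficients

Averaging the covariates over $i$ gives $Z_t=Bf_t+\bar u_t$. Let $\Sigma_Z$ and $\Sigma_u$ be the covariance matrices of $Z_t$ and $\bar u_t$. Define $\widehat\Sigma$ by

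$$
\widehat\Sigma_{kl}=\binom T2^{-1}\sum_{t<t'}\psi_{\tau_{kl}}\big((Z_{tk}-Z_{t'k})(Z_{tl}-Z_{t'l})/2\big).
$$

Denote its eigenvalues by $\widehat\mu_1\ge\dots\ge\widehat\mu_p$. Let $\widehat q$ minimize $(\widehat\mu_{k+1}+C_T)/(\widehat\mu_k+C_T)$ over $1\le k\le q_{\max}$. Collect the leading $\widehat q$ eigenvectors in $\widehat V$ and the corresponding eigenvalues in a diagonal matrix $\widehat\Lambda$. With $\widehat b_j^\top$ the rows of $\widehat V\widehat\Lambda^{1/2}$, set

$$
\widehat f_t=\arg\min_f\sum_j\ell_\gamma(Z_{tj}-\widehat b_j^\top f),\qquad
(\widetilde\alpha_i,\widetilde\beta_i,\widetilde\lambda_i)=\arg\min_{\alpha,\beta,\lambda}\sum_t\ell_\tau(y_{it}-\alpha-X_{it}^\top\beta-\widehat f_t^\top\lambda).
$$

In a model without factors, the factor step is omitted. For a constant $c_\tau>0$, and with $A$ as in Condition 4, we take

$$
\tau=c_\tau\sqrt{T/\log M},\quad \tau_{kl}\ge2A^2,\quad \gamma>A\sqrt p,\quad C_T=\sqrt p,\quad q\le q_{\max}<p. \tag{4}
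$$

### 2.2 A Uniform Error Bound

Put $W_{it}=(1,X_{it}^\top,f_t^\top)^\top\in\mathbb R^d$, where $d=1+p+q$, and $S_i=T^{-1}\sum_tW_{it}W_{it}^\top$. Conditions 1–3 are those of XKL and keep their numbers. We write out the independence and centering conventions of their model.

**Condition 1.** (a) The errors are centered, independent over $t$, and independent of the factors and covariates. Their absolute moments of some order greater than two are uniformly bounded. (b) For a constant $c_l>0$, $\min_i\lambda_{\min}(S_i)\ge c_l$.

Only the resulting bound $\mathbb E\varepsilon_{it}^2\le\sigma^2$ is used from the moment assumption. Dependence across $i$ is unrestricted. Since $S_i$ is random, we require (b) only with probability $1-O(1/p)$.

**Condition 2.** The sequences $(f_t)$ and $(\bar u_t)$ are centered, i.i.d. and mutually independent, with $\operatorname{cov}(f_t)=I_q$. (a) The coordinates of $Z_t$ have bounded kurtosis. (b) The eigenvalues $\mu_1\ge\dots\ge\mu_p$ of $\Sigma_Z$ satisfy $c_2p\le\mu_k-\mu_{k+1}\le c_3p$ for $k\le q$, and $\|\Sigma_u\|\le\mu_{q+1}\le c_4$.

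**Condition 3.** The coefficients $\beta_{ij}$ are bounded and $\underline\beta\sqrt{\underline\eta}\ge c_5\sqrt{\log M}$.

**Condition 4.** The quantities $q$ and $\max_i\|\lambda_i\|$ are bounded. There are numbers $H\ge A\ge1$, which may grow with $(T,N,p)$, such that $T\gtrsim A^4p^2\log M$ and, with probability $1-O(1/p)$,

$$
\max_{i,t}\|W_{it}\|_\infty\le A,\qquad \max_{i,t}\|S_i^{-1}W_{it}\|_\infty\le H.
$$

XKL normalize $A$ to $1$ when proving their Theorem 1. That theorem requires $T\ge32d^2s$ and is later applied with $s=\log M$. The number $H$ measures leverage. It enters the rate but adds no restriction, since $H=A\max(1,\sqrt d/c_l)$ is always valid. Unbounded covariates are allowed through the growth of $A$, but four moments alone do not guarantee Condition 4.

**Theorem 1.** *Under Conditions 1, 2 and 4 and the tuning (4), with probability at least $1-C/p$,*

$$
\max_{i,j}|\widetilde\beta_{ij}-\beta_{ij}|\le\Delta_0:=C\Big(H\sqrt{\log M/T}+\sqrt{\|\Sigma_u\|/p}\Big).
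$$

Corollary 1 of XKL claims the rate $\sqrt{\log M/T}$ alone. Example 3 shows that the second term cannot be dropped.

**Remark 1.** The local convexity argument in the proof is standard for Huber regression; see Sun, Zhou and Fan (2020). We avoid eigenvector perturbation bounds because the factors are needed only up to an invertible linear map. The same idea underlies the diversified projections of Fan and Liao (2022).

## 3. Homogeneity Structure Learning

This section analyzes the segmentation step, first for an arbitrary initial estimator.

### 3.1 Detect the Homogeneity Structure

Let $x_1\le\dots\le x_M$ be the sorted estimates. For an interval of length $n$, relabelled as $1,\dots,n$, the absolute CUSUM statistic at $1\le b<n$ is

$$
Q(b)=\sqrt{b(n-b)/n}\,\big(\bar x(b,n]-\bar x(0,b]\big).
$$

**Algorithm 1 (XKL).** Start with the segment $\{1,\dots,M\}$.

1. Draw $R$ intervals whose endpoints are independent and uniform in the current segment.
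2. Maximize $Q$ over these intervals and their splits, breaking ties arbitrarily.
3. If the maximum exceeds $\xi$, record the split and repeat on the two resulting segments. Otherwise stop on this segment.

**Lemma 1.** *Let $x_1\le\dots\le x_n$ and let $b$ maximize $Q$. Put $D=\bar x(b,n]-\bar x(0,b]$ and $z=(\bar x(0,b]+\bar x(b,n])/2$. Then*

*(a) $x_b\le z\le x_{b+1}$;*

*(b) $\bar x(b,c]-\bar x(a,b]\ge D(c-a)/(2n)$ whenever $0\le a<b<c\le n$.*

Part (b) says that the data must rise appreciably across every long window around an optimal split. Within a group they hardly rise at all. To use this, suppose that for some $\Delta>0$,

$$
\max_{i,j}|\widetilde\beta_{ij}-\beta_{ij}|\le\Delta\le\frac{\underline\beta\,\underline\eta}{30L}. \tag{5}
$$

**Lemma 2.** *Under (5), on every interval, each maximizer $b$ of $Q$ is a true change-point or satisfies $Q(b)\le6\Delta\sqrt L$.*

**Theorem 2.** *Fix any estimates satisfying (5), and let*

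$$
6\Delta\sqrt L\le\xi\le\tfrac12\underline\beta\sqrt{\underline\eta}.
$$

*With probability at least $1-K\exp\{-R\underline\eta/(9M)\}$ over the random intervals, Algorithm 1 returns $\widehat K=K$, $\widehat\eta_k=\eta_k$ for all $k$, and the true partition.*

**Remark 2.** Binary segmentation of sorted estimates is due to Ke, Li and Zhang (2016). Lian, Qiao and Zhang (2017) develop it for single index models with a fixed number of groups. Wang and Su (2021) obtain consistent classification in nonlinear panels. Exact recovery from sorted estimates is therefore not a new phenomenon. Our contribution is the short proof, which is explicit in the group sizes and valid for every interval.

Lemma 1(a) is the nearest-centroid condition of Lloyd (1982). Part (b) is close in spirit to the margin that Telgarsky and Vattani (2010) establish for Hartigan's method, and to the study of optimal regression-tree splits by Klusowski (2019). The count of favorable random intervals is adapted from Fryzlewicz (2014).

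### 3.2 The Corrected Main Theorem

**Theorem 3.** *Assume Conditions 1–4, the tuning (4), $\underline\eta\ge2$, and*

$$
\Delta_0\le\frac{c_5\sqrt{\underline\eta\log M}}{30L}. \tag{6}
$$

*Choose*

$$
c_5\sqrt{\log M}\le\xi\le\tfrac12\underline\beta\sqrt{\underline\eta},\qquad R\ge9M^2\underline\eta^{-2}\log(Mp/\log\underline\eta).
$$

*Then, with probability at least $1-C/p$, Algorithm 1 recovers $K$, all change-points and the partition exactly. In particular, (3) holds. The weaker requirement $R\ge9(M/\underline\eta)\log(Kp)$ also suffices.*

When $\Delta_0$ has the order $\sqrt{\log M/T}$ claimed by XKL, (6) reads $T\ge CL^2/\underline\eta$. For groups of comparable size, $T$ must then be at least a multiple of the group size. If (6) fails, Theorems 1 and 2 still give exact recovery with a larger threshold, provided $\Delta_0\le\underline\beta\,\underline\eta/(30L)$.

## 4. Counterexamples

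Let $p\to\infty$ through even integers, with $T=p^4$, $q=1$, $\alpha_i=0$ and $\lambda_i=1$. Let $f_t,g_t,g_t',g_t'',v_{tj}$ be independent uniform signs. The first two examples have i.i.d. $N(0,1)$ errors and

$$
X_{itj}=f_t+(-1)^i(g_t+v_{tj}). \tag{7}
$$

Both satisfy Conditions 1–4 for any fixed $c_5$ and all large $p$. Their conclusions hold for all $\tau\ge\log p$, $\tau_{kl}\ge2$, $\gamma>0$ and $C_T>0$. This covers both (4) and the theoretical choices of XKL.

**Example 1 (A small middle group).** *Take $N=p^3$, so that $M=T$. Let $m$ be even, with $m/\log p\to\infty$ and $m/p^2\to0$. Set $m$ coefficients, in distinct units, equal to $0$. Divide the others equally between $-1$ and $1$. For any $\xi$ and $R$ satisfying (2), with probability tending to one, the first recorded split is at distance at least $m/3$ from both true change-points. Hence (3) fails.*

In this design (5) holds, with probability tending to one, once $m\ge Cp^2\sqrt{\log p}$. Theorem 2 thus locates the transition to within a factor of order $\sqrt{\log p}$. Condition 3 would require only $m\ge C\log p$.

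**Example 2 (The tuning parameters).** *Take $N=p^5$. Let all coefficients of half the units equal $-1$, and let the others equal $1$.*

*(a) If $\xi\ge c\underline\beta\sqrt{\underline\eta}$ for a constant $c>1/\sqrt2$, then $\mathbb P(\widehat K=0)\to1$.*

*(b) The choices $R=1$ and $\xi=\underline\beta\sqrt{\underline\eta}/2$ satisfy (2), but $\mathbb P(\widehat K=0)\ge1/2-o(1)$.*

*(c) If $R\to\infty$ and $\xi=o(\sqrt{L/T})$, then (3) fails with probability tending to one. This includes $\xi=c_5\sqrt{\log M}$.*

**Example 3 (The cost of estimating factors).** *Take $N=2$, $\varepsilon_{it}=0$, $\kappa=(p-2)^{-1/2}$, and*

$$
X_{it1}=(-1)^ig_t+g_t',\qquad X_{it2}=g_t',\qquad X_{itj}=f_t+\kappa g_t+(-1)^i(g_t''+v_{tj})\quad(j\ge3).
$$

*Conditions 1, 2 and 4 hold. Under (4), $|\widetilde\beta_{i1}-\beta_{i1}|=\kappa$ with probability tending to one, although $\sqrt{\log M/T}=o(\kappa)$.*

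## Appendix A. Proof of Section 2

### A.1 Proof of Theorem 1

We may assume that $p$ is large, since otherwise the probability bound is vacuous. Write

$$
s=\log M,\qquad \omega=\sqrt{\|\Sigma_u\|/p}+A\sqrt{s/T}.
$$

Conditions 2 and 4 give $\omega\lesssim p^{-1/2}$ and $\tau\gtrsim A^2p$. Every event below is intersected with the events in Conditions 1(b) and 4.

**Step 1: The factors.** Since $\|Z_t\|_\infty\le A$, no truncation occurs in $\widehat\Sigma$. It therefore equals the unbiased sample covariance matrix $\Sigma'$. Bounded kurtosis gives

$$
\mathbb E\|\Sigma'-\Sigma_Z\|_F^2\lesssim(\operatorname{tr}\Sigma_Z)^2/T\lesssim p^2/T\lesssim1.
$$

Hence $\|\widehat\Sigma-\Sigma_Z\|\le\sqrt p$ with probability $1-O(1/p)$. By Weyl's inequality, $\widehat\mu_k\asymp p$ for $k\le q$, and $0\le\widehat\mu_k\lesssim\sqrt p$ for $k>q$. The ratio defining $\widehat q$ is then $O(p^{-1/2})$ at $k=q$ and bounded below elsewhere. Thus $\widehat q=q$.

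The matrix $\widehat V^\top BB^\top\widehat V$ differs from $\widehat\Lambda$ by at most $\sqrt p+c_4$ in norm, so $\|(\widehat V^\top B)^{-1}\|\lesssim p^{-1/2}$. The least squares residual in the regression defining $\widehat f_t$ has norm at most $\|Z_t\|<\gamma$. The Huber and least squares solutions therefore coincide:

$$
\widehat f_t=\widehat\Lambda^{-1/2}\widehat V^\top B\,(f_t+e_t),\qquad e_t=(\widehat V^\top B)^{-1}\widehat V^\top\bar u_t. \tag{8}
$$

An invertible linear map of the factors leaves $\widetilde\beta_i$ unchanged. From now on we replace $\widehat f_t$ by $f_t+e_t$.

We have $\|\bar u_t\|\le\|Z_t\|+\|B\|\|f_t\|\le CA\sqrt p$. We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $Y_t$ are independent positive semidefinite $p\times p$ matrices with $\|Y_t\|\le r$, then

$$
\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le pe^{-x/r}\quad\text{for }x\ge e^2\Big\|\sum_t\mathbb EY_t\Big\|.
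$$

Take $Y_t=\bar u_t\bar u_t^\top\mathbf 1\{\|\bar u_t\|\le CA\sqrt p\}$. With probability at least $1-1/p$, we get $\|\sum_tY_t\|\lesssim T\|\Sigma_u\|+A^2p\log p$. Since $\widehat V$ has a bounded number of orthonormal columns,

$$
\|e\|_T\lesssim\omega,\qquad\max_t\|e_t\|\lesssim A. \tag{9}
$$

**Step 2: A linear approximation.** Condition on the factors and covariates. Fix $i$ and drop it from the notation. Write $\theta=(\alpha,\beta^\top,\lambda^\top)^\top$ and $\psi=\psi_\tau$, and define

$$
\theta^\circ=\theta+\frac1T\sum_tS^{-1}W_t\psi(\varepsilon_t),\qquad h_t=W_t^\top(\theta^\circ-\theta).
$$

We have $|\psi|\le\tau$, $\mathbb E\psi(\varepsilon_t)^2\le\sigma^2$ and $|\mathbb E\psi(\varepsilon_t)|\le\sigma^2/\tau$. For fixed weights with $|a_t|\le a$, Bernstein's inequality gives each of the following bounds with probability at least $1-2M^{-2}$:

$$
\Big|\frac1T\sum_ta_t\psi(\varepsilon_t)\Big|\lesssim a\Big(\frac1\tau+\sqrt{\frac sT}+\frac{\tau s}T\Big)\lesssim a\sqrt{\frac sT},
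$$

$$
\|\psi(\varepsilon)\|_T^2\lesssim1+\tau\sqrt{\frac sT}+\frac{\tau^2s}T\lesssim1.
$$

Apply the first bound to each coordinate of $W_t$ and of $S^{-1}W_t$. A union bound over all units costs $O(Nd/M^2)=O(1/p)$. We obtain

$$
\|\theta^\circ-\theta\|_\infty\lesssim H\sqrt{s/T},\qquad \|\theta^\circ-\theta\|\lesssim A\sqrt{ps/T}. \tag{10}
$$

Consequently $\max_t|h_t|\lesssim A^2p\sqrt{s/T}\lesssim1$, and the factor component $\lambda^\circ$ of $\theta^\circ$ is bounded. The second Bernstein bound shows that $\mathcal O=\{t:|\varepsilon_t|>\tau/2\}$ satisfies $|\mathcal O|\lesssim T/\tau^2\lesssim s$.

**Step 3: The minimizer is close to $\theta^\circ$.** Let $\widehat W_t=W_t+(0,0,e_t^\top)^\top$, and put

$$
\mathcal L(\vartheta)=\frac1T\sum_t\ell_\tau(y_t-\widehat W_t^\top\vartheta),\qquad |v|_*=\|\widehat W^\top v\|_T.
$$

By Condition 1(b) and (9), $|v|_*\ge(\sqrt{c_l}-C\omega)\|v\|\gtrsim\|v\|$. It follows that $|\widehat W_t^\top v|\lesssim A\sqrt p\,|v|_*$.

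The residual at $\theta^\circ$ is $\varepsilon_t-h_t-r_t$, where $r_t=e_t^\top\lambda^\circ$. Set

$$
w_t=\psi(\varepsilon_t-h_t-r_t)-\psi(\varepsilon_t)+h_t.
$$

The function $\psi$ is nondecreasing, 1-Lipschitz, and equal to the identity on $[-\tau,\tau]$. Hence $|w_t|\le|r_t|+|h_t|\mathbf 1\{t\in\mathcal O\}$, and so $\|w\|_T\lesssim\omega$. By definition of $\theta^\circ$, $\sum_tW_t(\psi(\varepsilon_t)-h_t)=0$. Therefore

$$
-\nabla\mathcal L(\theta^\circ)=\frac1T\sum_t\widehat W_tw_t+\frac1T\sum_t(\widehat W_t-W_t)(\psi(\varepsilon_t)-h_t).
$$

Cauchy–Schwarz yields $|v^\top\nabla\mathcal L(\theta^\circ)|\le C_0\omega|v|_*$ for a constant $C_0$.

Now let $|v|_*=\rho:=5C_0\omega$. Then $|h_t|+|r_t|+|\widehat W_t^\top v|\le CA\le\tau/2$. For $t\notin\mathcal O$, the $t$th loss is thus quadratic between $\theta^\circ$ and $\theta^\circ+v$. The other losses are convex, and

$$
\frac1T\sum_{t\in\mathcal O}(\widehat W_t^\top v)^2\le\frac{CsA^2p}{T}\rho^2\le\frac{\rho^2}2.
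$$

It follows that

$$
\mathcal L(\theta^\circ+v)-\mathcal L(\theta^\circ)\ge-C_0\omega\rho+\rho^2/4>0.
$$

By convexity, every minimizer $\widetilde\theta$ satisfies $|\widetilde\theta-\theta^\circ|_*<\rho$. Thus $\|\widetilde\theta-\theta^\circ\|\lesssim\omega$. Together with (10) and $A\le H$, this proves the theorem. ∎

## Appendix B. Proof of Section 3

### B.1 Proof of Lemma 1

Write $\bar x=\bar x(0,n]$ and $F(t)=\sum_{j\le t}(\bar x-x_j)$. Then $F(0)=F(n)=0$, $F(t)=Q(t)\sqrt{t(n-t)/n}$ for $0<t<n$, and $F(b)=Db(n-b)/n\ge0$. Maximality of $Q(b)$ says that

$$
F(t)\le F(b)\sqrt{uv},\qquad u=\frac tb,\quad v=\frac{n-t}{n-b}.
$$

By AM–GM, $\sqrt{uv}$ is at most both $(u+v)/2$ and $(1+uv)/2$. Both are equalities at $t=b$.

The first bound places $F$ below a line that touches it at $b$. Its slope is $\frac12\{F(b)/b-F(b)/(n-b)\}=\bar x-z$. Comparing the increments of $F$ on either side of $b$ gives $\bar x-x_{b+1}\le\bar x-z\le\bar x-x_b$, which is (a).

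The second bound places $F$ below the parabola

$$
P(t)=\frac{F(b)}2+\frac{D\,t(n-t)}{2n},
$$

which also touches it at $b$. Hence

$$
\begin{aligned}
\bar x(b,c]-\bar x(a,b]&=\frac{F(b)-F(a)}{b-a}-\frac{F(c)-F(b)}{c-b}\\
&\ge\frac{P(b)-P(a)}{b-a}-\frac{P(c)-P(b)}{c-b}=\frac{D(c-a)}{2n}.
\end{aligned}
$$

This is (b). ∎

### B.2 Proof of Lemma 2

Put $g=\underline\beta-2\Delta$. By (5),

$$
g\ge28\Delta L/\underline\eta,\qquad g\ge14\underline\beta/15. \tag{11}
$$

Since $g>0$, the groups occupy the consecutive blocks $(\eta_{k-1},\eta_k]$ of the sorted list. Entries in one block differ by at most $2\Delta$. Entries separated by $k$ change-points differ by at least $kg$.

Relabel the interval as $1,\dots,n$, and suppose that $b$ is not a change-point. Let $(a,c]$ be the part of the interval lying in the block that contains $b$ and $b+1$. Put $w=c-a\le L$. Lemma 1(b) gives

$$
D\le4\Delta n/w. \tag{12}
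$$

If $a=0$, Lemma 1(a) gives $D/2=z-\bar x(0,b]\le x_{b+1}-x_1\le2\Delta$. The case $c=n$ is symmetric. Otherwise $(a,c]$ is a whole block, and $w\ge\underline\eta$. In every case,

$$
D\le4\Delta\max(1,n/\underline\eta). \tag{13}
$$

Suppose that $w\le n/2$. Observe that $D$ is the average of $x_j-x_i$ over the pairs $i\le b<j$. The fraction of these pairs lying in one block is

$$
\frac{b-a}b\cdot\frac{c-b}{n-b}\le\min\Big(\frac{b-a}b,\frac{c-b}{n-b}\Big)\le\frac wn\le\frac12.
$$

Thus $D\ge g/2$. Also, at least $(j-i)/L-1$ change-points separate $i$ from $j$, and the average of $j-i$ is $n/2$. Thus $gn/(2L)\le D+g\le3D$. By (11),

$$
D\ge\max\Big(\frac g2,\frac{gn}{6L}\Big)>4\Delta\max(1,n/\underline\eta),
$$

which contradicts (13).

Therefore $n<2w\le2L$, and (12) gives $D\le8\Delta$. Finally, $Q(b)\le D\sqrt n/2\le4\sqrt2\,\Delta\sqrt L\le6\Delta\sqrt L$. ∎

### B.3 Proof of Theorem 2

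By Lemma 2, every recorded split is a true change-point. Every segment examined is therefore a union of whole blocks.

Suppose that a segment contains a change-point, with $n_1,n_2\ge\underline\eta$ entries on its two sides. A random interval has one endpoint among the first $\lceil n_1/3\rceil$ entries and the other among the last $\lceil n_2/3\rceil$ with probability at least

$$
\frac{2n_1n_2}{9(n_1+n_2)^2}\ge\frac{\underline\eta}{9M}.
$$

Such an interval has at least $2\underline\eta/3$ entries on each side of the change-point. By (11), its CUSUM statistic there is at least

$$
g\sqrt{\underline\eta/3}>\tfrac12\underline\beta\sqrt{\underline\eta}\ge\xi.
$$

Conditionally on the past, the algorithm thus stops on this segment with probability at most $\exp\{-R\underline\eta/(9M)\}$.

At most $K$ segments containing a change-point are examined up to and including the first such stop, because each earlier one yields a new change-point. A union bound finishes the proof. ∎

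### B.4 Proof of Theorem 3

Condition 3 and (6) give $\Delta_0\le\underline\beta\,\underline\eta/(30L)$. Since $\underline\eta\le L$, (6) also gives $6\Delta_0\sqrt L\le c_5\sqrt{\log M}\le\xi$. On the event of Theorem 1, we may therefore apply Theorem 2 with $\Delta=\Delta_0$.

Since $K\le M/\underline\eta\le M/\log\underline\eta$, either requirement on $R$ implies $R\ge9(M/\underline\eta)\log(Kp)$. The additional failure probability is at most $1/p$. ∎

## Appendix C. Proof of Section 4

Statements about random quantities in this appendix hold with probability tending to one.

### C.1 The Design (7)

Since $N$ is even, $\bar u_t=0$ and $Z_t=f_t\mathbf 1$. Hence Condition 2 holds. The matrix $\widehat\Sigma$ is a positive multiple of $\mathbf 1\mathbf 1^\top$. Thus $\widehat q=1$, and $(\widehat f_t)$ is a nonzero multiple of $(f_t)$.

The empirical Gram matrix of $(1,f_t,g_t,v_{t1},\dots,v_{tp})$ has expected squared Frobenius distance at most $(p+3)^2/T$ from the identity. Its smallest eigenvalue is therefore at least $1/2$. For $\theta=(\alpha,b^\top,\lambda)^\top$,

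$$
\theta^\top S_i\theta\ge\tfrac12\big\{\alpha^2+(\lambda+\mathbf 1^\top b)^2+(\mathbf 1^\top b)^2+\|b\|^2\big\}\ge\tfrac14\|\theta\|^2.
$$

This verifies Conditions 1 and 4, with $A=3$. Condition 3 is immediate in both examples.

Condition on the design. The least squares residuals are centered Gaussian variables with variance at most one, so their largest absolute value is $O(\sqrt{\log p})<\tau$. Thus $\widetilde\beta_i$ equals the least squares estimator, and we work with the latter.

Its error vectors are centered Gaussian and independent across units. Their covariance matrices are at most $4I/T$. Their coordinate variances are at least $1/(9T)$, because $(S_i^{-1})_{jj}\ge1/(S_i)_{jj}\ge1/9$. This has two consequences.

- All estimation errors are at most $\Delta=C\sqrt{\log p}/p^2$ in absolute value.
- With $\sigma_0=1/(10p^2)$, each error exceeds $\sigma_0$ with probability at least $\mathbb P(N(0,1)>0.3)>0.38$. It falls below $-\sigma_0$ with the same probability.

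### C.2 Proof of Example 1

Here $\underline\beta=1$ and $\underline\eta=m$. For large $p$, (2) forces $R\ge p^4$ and $\xi=o(p)$.

A random interval omits at most $M/p$ entries at each end with probability at least $p^{-2}$. Some drawn interval therefore does so. Its CUSUM statistic at position $M/2$ is at least $(1-O(1/p))\sqrt M>\xi$, so a split is recorded.

For the winning interval and split, $Q\le D\sqrt n/2$ and $D\le2+2\Delta$. Hence $n\ge M-O(M/p)$ and $D=2-o(1)$. All entries lie in $[-1-\Delta,1+\Delta]$, so the two side averages tend to $-1$ and $1$. Their midpoint $z$ tends to zero.

By Lemma 1(a), the left side consists of the lowest block, with $O(M/p)$ entries omitted, and at most $m$ entries of the middle block. The total estimation error of the lowest block has variance at most $4M/T=4$. The left average is therefore

$$
-1+O(m/M)+O(\Delta/p)+O_{\mathbb P}(1/M)=-1+o_{\mathbb P}(p^{-2}).
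$$

Likewise, the right average is $1+o_{\mathbb P}(p^{-2})$. Thus $|z|<\sigma_0$.

The $m$ estimates of zero are conditionally independent. By the law of large numbers, more than $m/3$ lie below $-\sigma_0$ and more than $m/3$ lie above $\sigma_0$. Lemma 1(a) places the split between these two sets. Since $m/\log M\to\infty$, (3) fails. ∎

### C.3 Proof of Example 2

Here $\underline\beta=2$ and $\underline\eta=L=M/2=p^6/2$.

(a) Every CUSUM statistic is at most $(1+\Delta)\sqrt M=(1+\Delta)\underline\beta\sqrt{\underline\eta/2}<\xi$.

(b) The lower bound on $R$ in (2) tends to zero. A single random interval lies within one block with probability $1/2$. Its CUSUM statistics are then at most $\Delta\sqrt M<\xi$.

(c) If (3) holds, the first split leaves a segment equal to the lower block up to $O(\log M)$ entries, and the algorithm stops on that segment. By the law of large numbers over units, the first third of any such segment lies below $-1-\sigma_0$. Its last third lies above $-1+\sigma_0$.

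Since $R\to\infty$, one of the fresh intervals contains the middle two thirds of the segment. Split this interval at the segment's midpoint. Both sides have length of order $M$, and at least a third of each side lies in the corresponding outer third. The side averages thus differ by at least $2\sigma_0/9$. The CUSUM statistic is at least a constant multiple of $\sigma_0\sqrt M\asymp\sqrt{L/T}$. It exceeds $\xi$, so the algorithm does not stop. ∎

### C.4 Proof of Example 3

Let $B=(0,0,1,\dots,1)^\top$ and $a=(1,1,0,\dots,0)^\top$. Then $\bar u_t=\kappa g_tB+g_t'a$. The nonzero eigenvalues of $\Sigma_Z$ are $p-1$ and $2$, and $\|\Sigma_u\|=2$. Hence Condition 2 holds.

For $\theta=(\alpha,b^\top,\lambda)^\top$, put $b_+=\sum_{j\ge3}b_j$. The argument of Section C.1 gives

$$
2\theta^\top S_i\theta\ge\alpha^2+(\lambda+b_+)^2+((-1)^ib_1+\kappa b_+)^2+(b_1+b_2)^2+b_+^2+\sum_{j\ge3}b_j^2\gtrsim\|\theta\|^2.
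$$

So Conditions 1 and 4 hold, with $A=4$.

In (8), $e_t=\kappa g_t+cg_t'$ for a random scalar $c$ that does not depend on $t$. Therefore

$$
f_t=(f_t+e_t)-(-1)^i\kappa(X_{it1}-X_{it2})-cX_{it2}.
$$

The regression with estimated factors thus has an exact fit whose first slope is $\beta_{i1}-(-1)^i\kappa$. Its Gram matrix is nonsingular by Step 3 of Appendix A, so this fit is the unique minimizer. ∎
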